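# Averaging Doubles the Sampling Step: Minimax Drift Rates for a Pure-Jump Asset Return Model with Gamma-Type Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the drift of a return process can be estimated from its integral when the only noise is an additive, two-sided Lévy process of variance gamma type. Suppose that jumps larger than $\epsilon$ arrive at rate $\kappa\log(1/\epsilon)+O(1)$, that the drift is uniformly decreasing with $s\ge2$ bounded derivatives, and that the sampling step $\Delta$ is fixed with $2s\kappa\Delta\le1$. Then the minimax rate from $n$ integrated observations is $n^{-(s-1)/(1+2s\kappa\Delta)}$, both at a point and uniformly on compact sets. From direct observations it is $n^{-(s-1)/(1+s\kappa\Delta)}$. Integration therefore costs a power of $n$, and has the same effect on the rate as doubling the step. The lower bound uses log-periodic drifts that imitate a linear drift except near the equilibrium.

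## 1. Introduction

Asset returns are often modelled by a mean-reverting process with jumps, while the data record only its accumulation, the log price. This leads to the second-order equation
$$dY_t=X_t\,dt,\qquad dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t+\xi(X_{t-})\,dJ_t,\tag{1.1}$$
where $W$ is a Brownian motion, $J$ is a pure-jump Lévy process, and $Y$ is observed at times $0,\Delta,\dots,n\Delta$.

Song, Chen and Wang [15] study local linear estimators for (1.1) as $\Delta\to0$, with emphasis on infinite activity jumps. Their theorem states a bias of order $h^2$ and a stochastic error of order $(n\Delta h)^{-1/2}$, which balance at $(n\Delta)^{-2/5}$. Their infinite activity example uses additive variance gamma jumps, and their assumptions put no lower bound on $\sigma$. We ask how far the rate can be improved when such jumps are the only noise:
$$dY_t=X_t\,dt,\qquad dX_t=\mu(X_t)\,dt+dJ_t,\qquad X_0=Y_0=0.\tag{1.2}$$

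For integrated processes, nonparametric drift estimation was developed by Nicolau [14] and by Comte, Genon-Catalot and Rozenholc [4] without jumps, and by Funke and Schmisser [7] with jumps. These works assume $\Delta\to0$, and their benchmark is the rate $(n\Delta)^{-s/(2s+1)}$ for a directly observed diffusion. For a volatility parameter, Gloter and Gobet [8] proved that local means and point values carry the same asymptotic information. For directly observed diffusions at a fixed step, Gobet, Hoffmann and Reiß [9] found the drift rate $n^{-s/(2s+5)}$.

Singular noise is known to permit faster rates; see Ibragimov and Has'minskii [10]. Davis and McCormick [5] and Brockwell, Davis and Yang [2] obtained such rates for linear autoregressions and directly observed Ornstein–Uhlenbeck processes with positive noise. In regression with one-sided errors of index $\alpha$ the rate is $n^{-s/(1+\alpha s)}$; see Jirak, Meister and Reiß [11]. Belomestny, Gugushvili, Schauer and Spreij [1] point out that a continuous record of a gamma-driven equation reveals its drift part exactly. We know of no earlier minimax rate for a nonparametric drift in (1.2) at a fixed step, from either integrated or direct observations.

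This paper makes three contributions.

First, we construct an estimator that converges at a fixed step, at least as fast as $n^{-1/2}$. For the twice differentiable drifts of [15], its rate is $n^{-1/(1+4\kappa\Delta)}$ when $4\kappa\Delta\le1$. Here $\kappa$ is the activity constant of Assumption 1.

Second, we prove that this rate cannot be improved. The obstruction is not local. The two drifts in the lower bound differ at the point of interest, but their jump-free transitions differ only in a shrinking neighbourhood of the equilibrium.

Third, we solve the same problem for direct observations of $X$. In contrast with the Brownian setting of [8], averaging loses a power of $n$.

The results require $\sigma=0$, a uniformly decreasing drift, and a fixed step satisfying Assumption 3. We do not determine the sharp rate for larger steps or for $\Delta\to0$. No result of [15] is used in the proofs.

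Section 2 presents the estimator and the theorems. Section 3 evaluates the rates for the variance gamma process of [15]. The proofs are in the Appendix.

## 2. Local modal estimators and large sample properties

We treat two observation schemes together, indexed by $\ell$:
$$\ell=1:\quad U_i=X_{i\Delta},\qquad\qquad \ell=2:\quad U_i=\frac{Y_{i\Delta}-Y_{(i-1)\Delta}}{\Delta},\qquad 1\le i\le n.$$
Let $\phi_t$ be the flow of $\dot x=\mu(x)$. Put $A(x)=x$ if $\ell=1$ and $A(x)=\Delta^{-1}\int_0^\Delta\phi_t(x)\,dt$ if $\ell=2$. Define the map $F=F_\mu$ and the residuals $Z_i$ by
$$F=A\circ\phi_\Delta\circ A^{-1},\qquad U_{i+1}=F(U_i)+Z_i.\tag{2.1}$$
The residual would vanish if there were no jumps during the last $\ell$ sampling intervals. This never happens, but the pairs $(U_i,U_{i+1})$ cluster sharply along the graph of $F$. We estimate that graph and then recover $\mu$.

**Assumption 1.** The process $J$ is the sum of its jumps and has Lévy density $f(y)=k(y)/|y|$. The function $k$ is positive, bounded and $C^1$ on $\mathbb R\setminus\{0\}$, with $k'/k$ bounded and $\int|y|k(y)\,dy<\infty$. We put $\kappa=k(0+)+k(0-)$.

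*Remark 1.* Variance gamma and bilateral gamma processes satisfy this assumption. Compensating the jumps, as in the general model of [15], shifts $\mu$ by the constant $EJ_1$. This is immaterial when the law of $J$ is known.

**Assumption 2.** For an integer $s\ge2$ and some $R>1$, the drift belongs to
$$\mathcal M=\{\mu\in C^s(\mathbb R):\ |\mu(0)|\le R,\ -R\le\mu'\le-1/R,\ |\mu^{(j)}|\le R\text{ for }2\le j\le s\}.$$

*Remark 2.* Each such drift has a unique zero $x_\mu$, the equilibrium, and $|x_\mu|\le R^2$.

**Assumption 3.** The step $\Delta$ is fixed, and $\alpha:=\ell\kappa\Delta$ satisfies $\alpha s\le1$.

Put
$$d=d_n=n^{-1/(1+\alpha s)},\qquad p=s+\ell,\qquad m_0=\lfloor1/(\kappa\Delta)\rfloor+1,$$
and fix $\gamma$ with
$$\frac{s-1}{s}<\gamma<\frac{1+\alpha s}{1+\alpha p}.\tag{2.2}$$
This is possible because $\alpha\ell(s-1)<2\alpha s\le1+\alpha s$.

Let $\mathcal I$ be the set of $i<n$ such that $i+1$ is a positive multiple of $m_0+2$. For an interval $I$ and $\epsilon>0$, let $\hat P_{I,\epsilon}$ maximize
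$$\#\{i\in\mathcal I:\ U_i\in I,\ |U_{i+1}-P(U_i)|\le\epsilon\}\tag{2.3}$$
over polynomials $P$ of degree less than $p$ with rational coefficients. This is a local version of the modal fits of Chernoff [3] and Lee [13].

To estimate $\mu$ on $[-B,B]$, we proceed in three steps.

1. Among the points $z\in d\mathbb Z$ with $|z|\le R^2+1$, let $\hat z$ minimize $|\hat P_{[z,z+d],\,d^{3/2}}(z)-z|$.

2. Take $[\hat z-2d,\hat z+2d]$ as the single bin of level $0$. For $m\ge1$ with $2^md\le B+R^2+2$, divide each of the two intervals $\hat z\pm[2^md,2^{m+1}d]$ into $\lceil2^{\gamma m}\rceil$ equal bins of level $m$. For $m\ge0$ put $\epsilon_m=(2^md)^s2^{-\gamma pm}$.

3. For integers $1\le K\le\log n$, let
$$\mathcal C_K=\Big\{\tilde\mu\in\mathcal M:\ \sup_I|F_{\tilde\mu}-\hat P_{I,K\epsilon_m}|<K^2\epsilon_m\text{ for every bin }I\text{ of every level }m\Big\}.$$
Choose $\hat\mu_n\in\bigcap_{K\ge\hat K}\mathcal C_K$, where $\hat K$ is the least index for which this intersection is nonempty. If there is none, put $\hat\mu_n(x)=-x$.

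The constraints are open under locally uniform convergence. Hence all choices can be made measurably, by taking the first admissible element of a fixed countable dense set. The estimator depends on the law of $J$ only through $\kappa$.

In the theorems below, infima run over all estimators based on $U_1,\dots,U_n$, and the law of $J$ may be known.

**Theorem 2.1 (lower bound).** *Under Assumptions 1–3, for every $x\in\mathbb R$ there is $c>0$ such that, for all large $n$,*
$$\inf_{T_n}\sup_{\mu\in\mathcal M}P_\mu\big(|T_n-\mu(x)|\ge c\,n^{-(s-1)/(1+\alpha s)}\big)\ge\tfrac14,$$
$$\inf_{T_n}\sup_{\mu\in\mathcal M}P_\mu\big(|T_n-x_\mu|\ge c\,n^{-s/(1+\alpha s)}\big)\ge\tfrac14.$$

**Theorem 2.2 (upper bound).** *Under Assumptions 1–3, for every $B>0$ and uniformly over $\mu\in\mathcal M$,*
$$\sup_{|x|\le B}|\hat\mu_n(x)-\mu(x)|=O_P\big(n^{-(s-1)/(1+\alpha s)}\big),\qquad |x_{\hat\mu_n}-x_\mu|=O_P\big(n^{-s/(1+\alpha s)}\big).$$

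**Theorem 2.3 (affine drifts).** *Under Assumptions 1–3, if $\mathcal M$ is restricted to its affine elements, then the minimax rate for $\mu(x)$ is $n^{-1/\alpha}$, in the sense of the two preceding theorems.*

*Remark 3.* The scheme enters these rates only through $\alpha=\ell\kappa\Delta$. Integrated observations at step $\Delta$ therefore have the rates of direct observations at step $2\Delta$. For affine drifts, integration halves the exponent.

*Remark 4.* The exponent contains $s-1$ for the following reason. Away from its fixed point, $F$ is the time-$\Delta$ map of many flows, and only smoothness at the fixed point selects one of them. This is classical in iteration theory; see Szekeres [16]. Theorems 2.1 and 2.2 give a statistical version: the drift at any point is as hard to estimate as a derivative of $F$ at the equilibrium. This also explains why the uniform rate has no logarithmic factor.

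## 3. The variance gamma example

The jump process in Example 2 of [15] is variance gamma with variance rate $0.23$, so $\kappa=2/0.23$. That example also has a Brownian term, which is absent here. For $s=2$, Assumption 3 holds in both schemes when $\Delta\le0.02875$.

The table gives the exponent $r$ of the minimax rate $n^{-r}$ at three steps used in [15]. The entries are computed from the theorems and are not simulation results.

| $\Delta$ | $C^2$, direct | $C^2$, integrated | Affine, direct | Affine, integrated |
|---|---|---|---|---|
| 0.004 | 0.935 | 0.878 | 28.75 | 14.375 |
| 0.01 | 0.852 | 0.742 | 11.5 | 5.75 |
| 0.02 | 0.742 | 0.590 | 5.75 | 2.875 |

## 4. Appendix

We change the time unit so that $\Delta=1$. This multiplies $\mu$ and $f$ by $\Delta$. We keep the same symbols, so that now $\alpha=\ell\kappa\le1/2$ and $\kappa m_0>1$. Positive constants $c,C$ do not depend on $n$ or on $\mu\in\mathcal M$.

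We use the Mecke equation [12, Chapter 4]. For a Poisson process $\Pi$ with diffuse intensity $\Lambda$ and a function $G\ge0$, it states that
$$E\sum_{z\in\Pi}G(z,\Pi\setminus\{z\})=\int EG(z,\Pi)\,\Lambda(dz).$$
The same holds, with $\Lambda\otimes\Lambda$, for sums over pairs of distinct points.

### 4.1. Technical lemmas and their proofs

Write $(t_j,y_j)$ for the times and sizes of the jumps of $J$.

**Lemma 1.** *Let $w\ge0$ be bounded on $[0,\tau]$ with $\int_0^\tau|\log w|<\infty$. Let $S$ and $M$ be the sum and the maximum of the numbers $w(t_j)|y_j|$ with $t_j\le\tau$. Then*
$$E[e^{S/M}\mid M]\le C,\qquad P(M\le x)\le Cx^{\kappa\tau}\ \ (x>0),\qquad P(S\le x)\ge cx^{\kappa\tau}\ \ (0<x\le1).$$
*Consequently $E\min(1,x/M)\le Cx^{\kappa\tau}$ if $\kappa\tau<1$, and $E[1/M]<\infty$ if $\kappa\tau>1$.*

**Proof.** The weighted sizes form a Poisson process with intensity at most $C\,dx/x$. Given $M$, the other points form its restriction to $(0,M)$. Hence
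$$E[e^{S/M}\mid M]\le\exp\Big(1+C\int_0^1\frac{e^u-1}{u}\,du\Big).$$
The tail $\bar\nu(x)=\int_{|y|>x}f$ equals $\kappa\log^+(1/x)+O(1)$, and
$$P(M\le x)=\exp\Big(-\int_0^\tau\bar\nu(x/w(t))\,dt\Big).$$
This is at most $Cx^{\kappa\tau}$ for all $x>0$, and at least $cx^{\kappa\tau}$ for $x\le1$. Since $P(S\le CM\mid M)\ge1/2$ for large $C$, the bound for $S$ follows. The last two assertions follow by integrating the bound for $M$. ∎

**Lemma 2.** *Fix $m\ge m_0$ and $B_1>0$. Started from any $x$, the variable $X_m$ has a density bounded by $C$. If $|x|\le B_1$, this density is at least $c$ on $[-B_1,B_1]$.*

**Proof.** Let $X_m^{t,y}$ be the value obtained after adding a jump $y$ at time $t$. Its derivative in $y$ lies in $[c,1]$. Apply the Mecke equation to the largest jump, and use Lemma 1 with $w=1$:
$$P(X_m\in I)=E\int_0^m\!\!\int_{|y|>M}\mathbf 1\{X_m^{t,y}\in I\}f(y)\,dy\,dt\le C|I|\,E[1/M].$$

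For the lower bound, note that $f$ is bounded below on $0<|y|\le B_2$, for any $B_2$. We can therefore write $J=J'+J''$ with independent terms, where $J''$ is compound Poisson with jumps uniform on $[-B_2,B_2]$. With positive probability, $J'$ has variation at most one on $[0,m]$ and $J''$ has exactly one jump there.

On this event, $X_m$ is a function of the size $y$ of that jump, with derivative in $[c,1]$. Its value at $y=0$ is bounded independently of $B_2$. For large $B_2$ its range covers $[-B_1,B_1]$, which proves the claim. ∎

Divide time into blocks of length $m_0+2$. Each block contains one of the pairs used in (2.3).

**Lemma 3.** *Let $i\in\mathcal I$, and condition on the past at the start of its block.*

*(a) The pair $(U_i,Z_i)$ has a density at $(u,q)$ bounded by $C|q|^{\alpha-1}$.*

*(b) If the starting value of the block and the interval $I$ lie in a fixed bounded set, then $P(U_i\in I,|Z_i|\le\epsilon)\ge c|I|\epsilon^\alpha$ for $\epsilon\le1$.*

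**Proof.** Shift the window $[i+1-\ell,i+1]$ to $[0,\ell]$. Its initial value $x$ is independent of the noise in the window and satisfies Lemma 2. For fixed noise, $x\mapsto U_i$ has derivative in $[c,1]$. Let $Z(u,J)$ be the residual when $x$ is chosen so that $U_i=u$. Then $Z(u,0)=0$.

Put $D_t=\exp\int_0^t\mu'(X_v)\,dv$. Perturbing the initial value by $x'$ and the noise by a path $H$ of finite variation changes $X_v$, to first order, by $D_v(x'+\int_0^vD_t^{-1}dH_t)$. Choose $x'$ to keep $U_i$ fixed. The derivative of $Z(u,\cdot)$ in the direction $H$ is then $\int\omega\,dH$. For $\ell=1$ we have $\omega(t)=D_1/D_t$. For $\ell=2$,
$$\omega(t)=\frac{\int_1^2D}{\int_0^1D}\cdot\frac{\int_0^tD}{D_t}\quad(t\le1),\qquad\omega(t)=\frac{\int_t^2D}{D_t}\quad(t>1).$$
Thus $cw\le\omega\le Cw$, where $w=1$ if $\ell=1$ and $w(t)=\min(t,2-t)$ if $\ell=2$. Integrating along the segment from $0$ to $J$ gives $|Z(u,J)|\le CS$, in the notation of Lemma 1.

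Apply the Mecke equation to the jump that maximizes $w(t)|y|$, and change variables from $y$ to $Z$. The density of $Z(u,J)$ at $q$ is at most
$$C\,E\int_0^\ell\frac{\mathbf 1\{w(t)|y_t|>M\}}{w(t)|y_t|}\,dt,$$
where $y_t$ is the size of the additional jump at $t$ that makes the residual equal to $q$. On the indicated event,
$$|q|\le C(S+w(t)|y_t|)\le Cw(t)|y_t|(1+S/M).$$
By Lemma 1, the density is therefore at most
$$C\,E\big[(1+S/M)\min(1/M,1/|q|)\big]\le C|q|^{\alpha-1}.$$
Given the noise in the window, $U_i$ has a bounded density by Lemma 2. This proves (a).

For (b), require the variation of $J$ in the window to be at most $c\epsilon$. This has probability at least $c\epsilon^\alpha$ and forces $|Z_i|\le\epsilon$. For such noise, the initial values giving $U_i\in I$ form a bounded interval of length at least $|I|$. Apply Lemma 2. ∎

Since $\mu'\le-c$, the distance $|X-x_\mu|$ contracts by a fixed factor over each block, up to the variation of $J$ in that block. Sum over the blocks and apply the law of large numbers to this variation. We obtain a constant $B_0$ such that the event
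$$\Omega_n=\{\text{at least half of the blocks start in }[-B_0,B_0]\}$$
has probability tending to one, uniformly in $\mu$.

**Lemma 4.** *Let $I$ lie in a fixed bounded set, let $\epsilon\le1$, and put $N=n|I|\epsilon^\alpha$. Suppose that, on $I$, the map $F$ is within $\epsilon/4$ of a polynomial of degree less than $p$. Then, for a constant $L_0$,*
$$P_\mu\Big(\Omega_n,\ \sup_I|\hat P_{I,\epsilon}-F|\ge L_0\epsilon\Big)\le Ce^{-cN}.$$

**Proof.** We may assume that $N$ is large. Take a polynomial $P_0$ of degree less than $p$, with rational coefficients, such that $|F-P_0|\le\epsilon/2$ on $I$.

The count (2.3) for $P_0$ is at least $\sum\chi_i$, where $\chi_i=\mathbf 1\{U_i\in I,|Z_i|\le\epsilon/2\}$. Let $\pi_i$ be the conditional mean of $\chi_i$ at the start of its block. By Lemma 3(b), $\sum\pi_i\ge4c_1N$ on $\Omega_n$ for some $c_1>0$. Since $E\exp\sum(\pi_i/2-\chi_i)\le1$, the probability that $\Omega_n$ occurs and this count is below $c_1N$ is at most $e^{-c_1N}$.

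Now consider the polynomials $P_0+q$ with $L\epsilon\le\sup_I|q|\le2L\epsilon$, where $L\ge1$. They can be covered by $CL^p$ uniform balls of radius $\epsilon$ with centres of the same form. A pair counted for any polynomial in the ball centred at $P_0+q$ satisfies $U_i\in I$ and $|Z_i-q(U_i)|\le3\epsilon$. By Lemma 3(a), this has conditional probability at most
$$C\epsilon^\alpha\int_I(1+|q(u)|/\epsilon)^{\alpha-1}du\le C|I|\epsilon^\alpha L^{-1/(2p)}.$$
Here we used $\alpha\le1/2$ and the Remez inequality
$$|\{u\in I:|q(u)|\le t\sup_I|q|\}|\le C|I|t^{1/p},$$
with $t=L^{-1/2}$.

By domination by a binomial variable, the number of such pairs reaches $c_1N$ with probability at most
$$(CL^{-1/(2p)})^{c_1N}\le L^{-c_1N/(4p)},$$
provided $L\ge L_1$ for a large constant $L_1$. The sum over the balls and over $L=L_1,2L_1,4L_1,\dots$ is at most $Ce^{-cN}$. Take $L_0=L_1+1$. ∎

**Lemma 5.** *We have $F\in C^s(\mathbb R)$, $F(x_\mu)=x_\mu$, and $c\le F'\le\varrho$ for a constant $\varrho<1$. On bounded sets, for $x\ne x_\mu$,*
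$$|F^{(j)}(x)|\le C|x-x_\mu|^{-(j-s)^+},\qquad1\le j\le p.$$

**Proof.** We have $\phi_t'=\exp\int_0^t\mu'(\phi_v)\,dv$. For $\ell=2$,
$$F'\circ A=\frac{\int_0^1\phi'_{t+1}\,dt}{\int_0^1\phi'_t\,dt}.$$
In both schemes it follows that
$$e^{\inf\mu'}\le F'\le e^{\sup\mu'}.\tag{4.1}$$
The derivatives of orders $1,\dots,s$ of $\phi_t$ (for $t\le2$), $A$, $A^{-1}$ and $F$ are bounded.

Translate so that $x_\mu=0$. For $m\ge s-1$, write $g\in\mathcal W_m$ if $g\in C^{s-1}(\mathbb R)\cap C^m(\mathbb R\setminus\{0\})$ and, on bounded sets,
$$|g^{(j)}(x)|\le C|x|^{-(j-s+1)^+},\qquad 0\le j\le m.$$
The map $j\mapsto(j-s+1)^+$ is superadditive. The Leibniz and Faà di Bruno formulas therefore give the first two of the following rules.

- The class $\mathcal W_m$ is closed under products, and under quotients whose denominator is bounded away from zero.
- If $\psi(0)=0$, $c\le\psi'\le C$ and $\psi'\in\mathcal W_{m-1}$, then $g\circ\psi\in\mathcal W_m$ implies $g\in\mathcal W_m$. To see this, solve inductively for the highest derivative of $g$.
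- If $\psi(0)=0$ and $\psi'\in\mathcal W_{m-1}$, then $g=\psi/x\in\mathcal W_m$. For $j<s$ use $g(x)=\int_0^1\psi'(tx)\,dt$. For $j\ge s$ use $xg^{(j)}=\psi^{(j)}-jg^{(j-1)}$.

The functions $\mu/x$ and $(\phi_1-x)/x$ are bounded away from zero. Hence $\phi_t'=(\mu\circ\phi_t)/\mu\in\mathcal W_s$, which settles $\ell=1$. For $\ell=2$ we obtain
$$A'=\frac{\phi_1-x}{\mu}\in\mathcal W_s,\qquad F'\circ A=\frac{\phi_2-\phi_1}{\phi_1-x}\in\mathcal W_{s+1}.$$
Thus $F'\in\mathcal W_{s+1}$. ∎

**Lemma 6.** *Let $\mu_1,\mu_2\in\mathcal M$ have maps $F_1,F_2$. Construct the bins around a point $z$ with $|z-x_{\mu_1}|\le d$. Suppose that $|F_1-F_2|\le\Gamma\epsilon_m$ on every bin of every level $m$. Then, for large $n$ and with $C$ depending on $\Gamma$,*
$$|x_{\mu_1}-x_{\mu_2}|\le Cd^s,\qquad\sup_{[-B,B]}|\mu_1-\mu_2|\le Cd^{s-1}.$$

**Proof.** The first bound follows from $|F_2(x_{\mu_1})-x_{\mu_1}|\le\Gamma d^s$ and $F_2'\le\varrho$. Move the origin to $x_{\mu_1}$, and work on $|x|\le B+R^2+1$. Put
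$$G=F_1-F_2,\qquad\delta=d^{s-1},\qquad\rho=\gamma s-s+1\in(0,1).$$

*Step 1: derivatives of $G$.* On an interval of length $h$, the interpolation inequality for uniform norms reads
$$\|G^{(j)}\|\le C\big(h^{-j}\|G\|+h^{q-j}\|G^{(q)}\|\big),\qquad j\le q.$$
Use it with $q=s$ on the central bin and with $q=p$ on the others. By Lemma 5, $|G^{(j)}|\le Cd^{s-j}$ on the central bin for $j\le2$. On a bin of level $m\ge1$ and length $h$, we get $|G^{(j)}|\le Ch^{-j}\epsilon_m$. Therefore
$$|G'|\le C\delta,\quad|G''|\le C\delta/d\qquad(|x|\le d),\tag{4.2}$$
$$|x|^{j-1}|G^{(j)}(x)|\le C\delta(d/|x|)^\rho\qquad(|x|\ge d,\ 0\le j\le\ell).\tag{4.3}$$

Translate $\mu_2$ so that its equilibrium is also zero. This changes $\mu_2$ and $F_2$ by $O(d^s)$, so the interpolation on the central bin still applies. Elsewhere it changes $F_2^{(j)}$ by $O(d^s|x|^{-j})$, by Lemma 5. Thus (4.2) and (4.3) persist, and now $G(0)=0$.

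*Step 2: the vector field of $F$.* Define $v_i$ by $v_i\circ A_i=A_i'\mu_i$. Thus $v_i=\mu_i$ for $\ell=1$, while $v_i\circ A_i=\phi_1-x$ for $\ell=2$, with $\phi$ the flow of $\mu_i$. The function $v_i$ has two bounded derivatives, and $c\le-v_i(x)/x\le C$. Its time-one map is $F_i$, so
$$v_i\circ F_i=F_i'v_i,\qquad v_i'(0)=\log F_i'(0).$$
For $g=\log(v_1/v_2)$ we obtain $|g(0)|\le C\delta$ and
$$g\circ F_1-g=\psi:=\log\frac{F_1'}{F_2'}-\log\frac{v_2\circ F_1}{v_2\circ F_2}.$$

Write $\log|v_2(x)|=\log|x|+l(x)$, where $|l'|\le C$ and $|l''|\le C/|x|$. For $|x|\le d$, use (4.2) and $F_i(x)/x=\int_0^1F_i'(tx)\,dt$. They give $\psi(0)=0$ and $|\psi'|\le C\delta/d$. For $|x|\ge d$,
$$|\psi|\le C(|G'|+|G|/|x|),\qquad|x\psi'|\le C(|xG''|+|G'|+|G|/|x|).$$
Consequently $|\psi|$, and also $|x\psi'|$ when $\ell=2$, is at most
$$C\delta\min\{|x|/d,\ (d/|x|)^\rho\}.$$

Let $F_1^j$ denote the iterates of $F_1$. Since $|F_1(x)|\le\varrho|x|$, the last bound sums to at most $C\delta$ along any orbit. Now
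$$g=g(0)-\sum_{j\ge0}\psi\circ F_1^j,\qquad v_1g'=-\sum_{j\ge0}(v_1\psi')\circ F_1^j,$$
where the second identity uses $v_1\,(F_1^j)'=v_1\circ F_1^j$. Hence $|v_1-v_2|\le C\delta|x|$, which finishes the case $\ell=1$. For $\ell=2$ we also get $|v_1'-v_2'|\le C\delta$.

*Step 3: undoing the average.* For either drift, with $u=A(x)$,
$$v(F^ju)=\phi_{j+1}(x)-\phi_j(x),\qquad(vv')(F^ju)=\mu(\phi_{j+1}(x))-\mu(\phi_j(x)).$$
Both sums over $j$ telescope:
$$x=-\sum_{j\ge0}v(F^ju),\qquad\mu(x)=-\sum_{j\ge0}(vv')(F^ju).\tag{4.4}$$
The functions $v_i$ and $v_iv_i'$ are Lipschitz on bounded sets, and they differ between the two drifts by at most $C\delta|x|$. Also, $|G(x)|\le C\delta|x|$ gives $|F_1^ju-F_2^ju|\le C\delta j\varrho^{j-1}$. With $x_i=A_i^{-1}(u)$, formula (4.4) yields
$$|x_1-x_2|+|\mu_1(x_1)-\mu_2(x_2)|\le C\delta.$$
Since $\mu_2$ is Lipschitz and $|A_1(x)|\le|x|$, the result follows. ∎

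The last two lemmas serve the lower bound. They condition on all but one or two coordinates of the jump configuration, in the spirit of the stratification method [6]. They allow any fixed initial value $x_0$.

Fix $\theta>0$, and put $\mu_0(x)=-\theta x$ and $\lambda=e^{-\theta}$. The map of $\mu_0$ is $F_0(u)=\lambda u$.

For $\ell=2$, introduce $V_i=A(X_i)$ and define $\Xi_i=(\Xi_i^1,\Xi_i^2)$ by
$$U_i=V_{i-1}+\Xi_i^1,\qquad V_i=F(U_i)+\Xi_i^2,\qquad V_0=A(x_0).\tag{4.5}$$
Under $\mu_0$, the vectors $\Xi_i$ are independent copies of $\Xi^\circ=\sum_{t_j\le1}z_j$, with marks
$$z_j=y_j\big(w_1(t_j),w_2(t_j)\big),\qquad w_1(t)=\frac{1-\lambda e^{\theta t}}\theta,\quad w_2(t)=\frac{\lambda(e^{\theta t}-1)}\theta.$$
The sum $w_1+w_2$ is constant. The marks form a Poisson process on $\{z^1z^2>0\}$ whose density $\Lambda(z)$ is proportional to $k(y)y^{-2}e^{-\theta t}$. By Assumption 1,
$$|\partial_r\log\Lambda(z)|\le C(1+1/|z^r|),\qquad r=1,2.\tag{4.6}$$

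For $\ell=1$, replace (4.5) by $U_i=F(U_{i-1})+\Xi_i$ with $U_0=x_0$. The marks are then the scalars $z_j=e^{-\theta(1-t_j)}y_j$. With $t_j$ held fixed, their density also satisfies (4.6).

Let $P_\mu^n$ be the law of the observations. Let $Q_\mu^n$ be the law of $U_1,\dots,U_n$ generated by the same recursion, with the maps $A,F$ of $\mu$ but with independent copies of $\Xi^\circ$ as innovations. Thus $Q_{\mu_0}^n=P_{\mu_0}^n$.

**Lemma 7.** *If $|\mu'+\theta|\le\eta$ and $\eta$ is small, then $\mathrm{TV}(P_\mu^n,Q_\mu^n)\le C\sqrt n\,\eta$.*

**Proof.** Write $H$ for the Hellinger distance. It suffices to prove that, from every starting point $x$, the laws of $\Xi=\Xi_1$ and $\Xi^\circ$ satisfy $H\le C\eta$. The Hellinger affinity of the two Markov chains is then at least $(1-C\eta^2)^n$, which gives the lemma.

We give the argument for $\ell=2$. For $\ell=1$, use the single coordinate $\Xi=X_1-\phi_1(x)$, select one mark in Step 2, and keep its time fixed.

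*Step 1: the remainder $\mathcal R=\Xi-\Xi^\circ$.* The difference of two solutions solves a linear equation whose coefficient is a difference quotient of $\mu$. Compare $X_v$ with $\phi_v(x)$ forwards, and with $\phi_{v-1}(X_1)$ backwards. For functions $b,\bar b$ within $\eta$ of $-\theta$, this gives
$$\Xi^1=\int_0^1\Big(\int_t^1e^{\int_t^vb}\,dv\Big)dJ_t,\qquad A(\phi_{-1}(X_1))-U_1=\int_0^1\Big(\int_0^te^{-\int_v^t\bar b}\,dv\Big)dJ_t.$$
Moreover $\Xi^2=F(A(\phi_{-1}(X_1)))-F(U_1)$, and $F'=\lambda+O(\eta)$ by (4.1). The weights in $\Xi^r$ are therefore $w_r(t)(1+O(\eta))$, and
$$|\mathcal R^r|\le C\eta S_r,\qquad S_r=\sum_j|z_j^r|.\tag{4.7}$$

Next, give noise paths the norm $\|J\|=|J_1|+\int_0^1|J_t|\,dt$. For two paths $J,J'$, let $D$ and $D^\circ$ be the differences of the corresponding solutions under $\mu$ and under $\mu_0$. Gronwall's inequality gives
$$\|D^\circ\|\le C\|J-J'\|,\qquad\sup|D-D^\circ|\le C\eta\|J-J'\|.$$
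Since $A'$ and $F'$ are within $C\eta$ of their constant values under $\mu_0$, we get $|\mathcal R(J)-\mathcal R(J')|\le C\eta\|J-J'\|$.

Moving one mark from $z$ to $z'$ changes the noise path by at most $2|y-y'|+|y||t-t'|\le C|z-z'|$. So $\mathcal R$ is $C\eta$-Lipschitz in each mark.

*Step 2: selecting two coordinates.* Given the marks, choose $j_1,j_2$ independently, with $P(j_r=j)$ proportional to $|z_j^r|^3$. Put $\zeta=(z_{j_1}^1,z_{j_2}^2)$. Condition on the unselected marks, on whether $j_1=j_2$, on the signs of $\zeta^1,\zeta^2$, and on any remaining coordinates of the selected marks.

By the Mecke equation, $\zeta$ then has a density on a quadrant of the form
$$\pi(\zeta)\ \propto\ \prod_{r=1}^2\frac{|\zeta^r|^3}{|\zeta^r|^3+c_r}\prod_{j\in\{j_1,j_2\}}\Lambda(z_j),$$
where the numbers $c_r>0$ are fixed by the conditioning. The quantities $\Xi^\circ-\zeta$ and $S_r-|\zeta^r|$ are also fixed. By (4.6),
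$$|\partial_r\log\pi|\le C(1+1/|\zeta^r|).$$
Because of the cubic factors, $\sqrt\pi$ extended by zero is $C^1$ on $\mathbb R^2$.

*Step 3: changing variables.* Extend $\mathcal R(\zeta)$ to $\mathbb R^2$ by projecting onto the closed quadrant. This preserves the Lipschitz bound and (4.7). For $0\le u\le1$, the map $T_u=\mathrm{id}+u\mathcal R$ is a bi-Lipschitz bijection with Jacobian $1+O(\eta)$, and $S_r\le2S_r\circ T_u$.

The conditional Hellinger distance between $T_1\zeta$ and $\zeta$ is therefore
$$\begin{aligned}\big\|\sqrt\pi-(\sqrt\pi\circ T_1)\,|\det DT_1|^{1/2}\big\|_2&\le C\eta+\int_0^1\big\|\mathcal R\cdot(\nabla\sqrt\pi)\circ T_u\big\|_2\,du\\&\le C\eta\Big(1+\sum_r\|S_r\,\partial_r\sqrt\pi\|_2\Big).\end{aligned}$$
By convexity of $H^2$, the unconditional laws satisfy
$$H^2\le C\eta^2\Big(1+\sum_rE\big[S_r^2(1+|\zeta^r|^{-2})\big]\Big).$$
We have $ES_r^2<\infty$. By the selection rule and Lemma 1,
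$$E\frac{S_r^2}{|\zeta^r|^2}=E\frac{S_r^3}{\sum_j|z_j^r|^3}\le E\Big(\frac{S_r}{\max_j|z_j^r|}\Big)^3<\infty.\qquad∎$$

**Lemma 8.** *Suppose that $|F_\mu-F_0|\le\epsilon\mathbf 1_{[-h,h]}$, with $\epsilon\le1$ and $0<h\le\infty$. Then*
$$\mathrm{TV}(Q_\mu^n,P_{\mu_0}^n)\le C\big(1+n\min(h,1)\big)\epsilon^\alpha+C|A_\mu(x_0)-A_{\mu_0}(x_0)|^\kappa.$$

**Proof.** Let $\ell=2$. Start (4.5) from $A_{\mu_0}(x_0)$, with independent innovations distributed as $\Xi^\circ$. Let $Q^{(i)}$ be the law of the observations when $F_0$ is used before step $i$ and $F_\mu$ from step $i$ on.

Passing from $Q^{(i+1)}$ to $Q^{(i)}$ amounts to adding $a=(F_\mu-F_0)(U_i)$ to $\Xi_i^2+\Xi_{i+1}^1$. The observations depend on the noise in $(i-1,i+1]$ only through
$$\big(\Xi_i^1,\ \Xi_i^2+\Xi_{i+1}^1,\ \Xi_{i+1}^2\big).$$
The middle entry is a sum of mark coordinates from *two* sampling intervals. Let $M$ be the largest of their absolute values. Lemma 1 applies to $M$ with $\tau=2$.

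Condition on everything except the value of $M$. This includes the sign, the sampling interval and the other coordinate of the mark concerned. It fixes the two outer entries, as well as $U_i=V_{i-1}+\Xi_i^1$ and $a$.

The conditional density $\pi$ of $M$ is proportional to a section of $\Lambda$, on the half-line above the second largest value. By (4.6), on this half-line,
$$\pi(x+|a|)\ge\pi(x)\exp\{-C|a|(1+1/x)\}.$$
A shift by either $a$ or $-a$ has total variation cost $\int(\pi(x)-\pi(x+|a|))^+dx$. Hence
$$\mathrm{TV}(Q^{(i)},Q^{(i+1)})\le E\Big[\mathbf 1\{|V_{i-1}+\Xi_i^1|\le h\}\min\{1,C\epsilon(1+1/M)\}\Big].$$

The variable $V_{i-1}$ is independent of $(\Xi_i^1,M)$ and comes from the linear model. For $i>m_0$ it has a uniformly bounded density, by Lemma 2 and the Markov property. By Lemma 1, the last display is then at most $C\min(h,1)\epsilon^\alpha$. For each of the finitely many other $i$ it is at most $C\epsilon^\alpha$. Summing over $i$ gives the first term of the bound.

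Changing $V_0$ shifts $\Xi_1^1$ with $\Xi_1^2$ fixed. The same argument on one interval gives the second term.

For $\ell=1$, the shift is applied to $\Xi_{i+1}$, which involves one interval and is independent of $U_i$. The argument is otherwise unchanged, with $\tau=1$. ∎

### 4.2. The proof of Theorem 2.1

In the original time unit, take a drift of slope $-1$ whose equilibrium is $0$ or $1$ and differs from the point of interest. After the time change and a translation, this drift is $\mu_0(x)=-\theta x$ with $\theta=\Delta$. The point of interest becomes some $\bar x\ne0$, and the initial value is a fixed $x_0$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Put $\eta=c_0d^{s-1}$ and
$$\mu_1(x)=\frac{-\theta x}{1+\eta\,\chi(x/d)\cos\big(2\pi\theta^{-1}\log|x/\bar x|\big)}.\tag{4.8}$$
For $1\le j\le s$ we have $|(\mu_1-\mu_0)^{(j)}|\le C\eta d^{1-j}\le Cc_0$. Both drifts are therefore admissible for small $c_0$. For large $n$,
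$$|\mu_1(\bar x)-\mu_0(\bar x)|\ge c\eta.$$

If $\lambda|x|\ge2d$, the time that the flow of $\mu_1$ needs to go from $x$ to $\lambda x$ is
$$\int_{\lambda|x|}^{|x|}\frac{1+\eta\cos(2\pi\theta^{-1}\log(u/|\bar x|))}{\theta u}\,du=1,$$
because the cosine is integrated over one full period. For $|x|\ge Cd$, it follows that $\phi_{t+1}(x)=\lambda\phi_t(x)$ for all $t\in[0,1]$. In both schemes we conclude that
$$F_{\mu_1}(u)=\lambda u\qquad\text{for }|u|\ge Cd.$$
By (4.1), $|F_{\mu_1}'-\lambda|\le C\eta$. Therefore
$$|F_{\mu_1}-F_0|\le C\eta d\,\mathbf 1_{[-Cd,Cd]}.\tag{4.9}$$

Assumption 3 gives $\sqrt n\,d^{s-1}\le1$, and $nd^{1+\alpha s}=1$ by definition. Lemmas 7 and 8 now yield
$$\mathrm{TV}(P_{\mu_1}^n,P_{\mu_0}^n)\le C\sqrt n\,\eta+Cnd(\eta d)^\alpha+o(1)\le C(c_0+c_0^\alpha)+o(1).$$
For small $c_0$ and large $n$ this is at most $1/2$. Every test between the two drifts then errs with probability at least $1/4$ under one of them. Applying this to the test that chooses the drift value nearer to $T_n$ proves the first assertion.

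For the second assertion, take instead
$$\mu_1(x)=-\theta x+\eta d\,(1-\chi(x/d)).$$
For large $n$ its equilibrium is $\eta d/\theta=c_0d^s/\theta$. It satisfies the same derivative bounds. It also satisfies (4.9), because it equals $\mu_0$ outside $[-2d,2d]$. The same argument applies. ∎

### 4.3. The proof of Theorem 2.2

On an interval of length $d$, the map $F$ is within $Cd^s=o(d^{3/2})$ of a polynomial of degree less than $s$. Lemma 4 therefore applies to the pilot fits, with $N=d^{-\alpha(s-3/2)}$. This is a positive power of $n$. With probability tending to one, all $O(1/d)$ pilot fits have error $O(d^{3/2})$.

The function $z-F(z)$ is increasing, has derivative at least $1-\varrho$, and has bounded second derivative. Put $a=1-F'(x_\mu)$. At the grid point nearest to $x_\mu$, we have $|z-F(z)|\le ad/2+Cd^2$. If $|z-x_\mu|>d$, we have $|z-F(z)|\ge ad-Cd^2$. Hence $|\hat z-x_\mu|\le d$ with probability tending to one. This leaves at most three deterministic values for $\hat z$.

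Fix one of these values, and a bin $I$ of level $m$. By Lemma 5, on $I$ the map $F$ is within $C\epsilon_m$ of a polynomial of degree less than $p$. Also $\epsilon_m\le Cd^{s-1}$, so $K\epsilon_m\le1$ for $K\le\log n$ and large $n$. For all $K$ above a constant, Lemma 4 thus applies with
$$N=n|I|(K\epsilon_m)^\alpha\ge cK^\alpha2^{\rho'm},\qquad\rho'=1+\alpha s-\gamma(1+\alpha p).$$
By (2.2), $\rho'>0$.

There are at most $C2^m$ bins of level $m$. For large fixed $K_0\ge L_0$, we obtain
$$P_\mu\Big(\mu\notin\bigcap_{K\ge K_0}\mathcal C_K\Big)\le o(1)+C\sum_{K\ge K_0}\sum_{m\ge0}2^m\exp(-cK^\alpha2^{\rho'm}).$$
The double sum tends to zero as $K_0\to\infty$.

Outside the exceptional events, $\hat K\le K_0$, so both $\mu$ and $\hat\mu_n$ belong to $\mathcal C_{K_0}$. Lemma 6 with $\Gamma=2K_0^2$ gives both assertions. ∎

### 4.4. The proof of Theorem 2.3

For $\mu(x)=-\theta(x-x_\mu)$, we have $F(u)=x_\mu+e^{-\theta}(u-x_\mu)$ in both schemes.

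For the upper bound, use Step 3 of the estimator over affine drifts, with the single bin $[0,1]$ and $\epsilon_0=n^{-1/\alpha}$. Lemma 4 applies with $N=K^\alpha$. As in Section 4.3, this gives $\sup_{[0,1]}|F_{\hat\mu_n}-F|=O_P(n^{-1/\alpha})$. On the parameter set, $(\theta,x_\mu)$ is a Lipschitz function of $(F(0),F(1))$. The upper bound follows.

For the lower bound, compare $\mu_0$ with $\mu_1=\mu_0+c_0n^{-1/\alpha}$. The slopes agree, so $P_{\mu_1}^n=Q_{\mu_1}^n$. Lemma 8 with $h=\infty$ bounds the total variation distance by $Cc_0^\alpha+o(1)$. Conclude as in Section 4.2. ∎

## References

[1] D. Belomestny, S. Gugushvili, M. Schauer and P. Spreij, Nonparametric Bayesian volatility estimation for gamma-driven stochastic differential equations, arXiv:2011.08321.

[2] P. J. Brockwell, R. A. Davis and Y. Yang, Estimation for nonnegative Lévy-driven Ornstein–Uhlenbeck processes, *J. Appl. Probab.* 44 (2007).

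[3] H. Chernoff, Estimation of the mode, *Ann. Inst. Statist. Math.* 16 (1964).

[4] F. Comte, V. Genon-Catalot and Y. Rozenholc, Nonparametric adaptive estimation for integrated diffusions, *Stochastic Process. Appl.* 119 (2009).

[5] R. A. Davis and W. P. McCormick, Estimation for first-order autoregressive processes with positive or bounded innovations, *Stochastic Process. Appl.* 31 (1989).

[6] Yu. A. Davydov, M. A. Lifshits and N. V. Smorodina, *Local Properties of Distributions of Stochastic Functionals*, American Mathematical Society, 1998.

[7] B. Funke and É. Schmisser, Adaptive nonparametric drift estimation of an integrated jump diffusion process, *ESAIM Probab. Stat.* 22 (2018).

[8] A. Gloter and E. Gobet, LAMN property for hidden processes: the case of integrated diffusions, *Ann. Inst. Henri Poincaré Probab. Stat.* 44 (2008).

[9] E. Gobet, M. Hoffmann and M. Reiß, Nonparametric estimation of scalar diffusions based on low frequency data, *Ann. Statist.* 32 (2004).

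[10] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.

[11] M. Jirak, A. Meister and M. Reiß, Adaptive function estimation in nonparametric regression with one-sided errors, *Ann. Statist.* 42 (2014).

[12] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[13] M.-J. Lee, Mode regression, *J. Econometrics* 42 (1989).

[14] J. Nicolau, Nonparametric estimation of second-order stochastic differential equations, *Econometric Theory* 23 (2007).

[15] Y. Song, Y. Chen and Z. Wang, Bias correction estimation for continuous-time asset return model with jumps, arXiv:1802.04925.

[16] G. Szekeres, Regular iteration of real and complex functions, *Acta Math.* 100 (1958).
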